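# How Much Can Representation Consensus Transfer? A Sharp Limit for Networks with a Dense First Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

FedReCo personalizes federated learning by penalizing, on each client's own inputs, the distance between local and global features. We determine how much a client can learn in this way. The client has $N<d$ inputs in $\mathbb R^d$ and a dense first layer of width $m$ with a rotation-invariant initialization. Test inputs are uniform on a sphere, and the target is a centered, unit-variance random function with a rotation-invariant law. Let $I$ be the mutual information between the client's initial first layer and the rest of the initialization. For any later layers, server, number of clients and number of rounds, the squared test error is at least $1-\rho(I)-O(N/d)$. Here $\rho$ is given by the distortion–rate function of a random orthonormal frame. For linear tasks sharing a $k$-dimensional subspace with $k\ll N\ll d$, FedReCo itself attains this bound, given enough clients and suitable initialization and tuning. For $m\ge d$ we find the limit of $\rho$ in closed form: it is $2I/d^2$ up to a phase transition at $I=d^2/8$. With independent initializations and noiseless linear targets, FedReCo cannot beat local least squares.

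## 1 Introduction

Personalized federated learning is most useful when a client has too little data to learn alone. Suppose that $M$ clients have linear tasks in a common $k$-dimensional subspace of $\mathbb R^d$. Alone, a client needs order $d$ samples. A client that downloads the learned subspace needs roughly $k$ (Collins et al., 2021; Tripuraneni et al., 2021).

The paper *Consensus Optimization at Representation*, which we cite as [COR], replaces this exact sharing by the objective

$$\frac1M\sum_{i=1}^M\Big[f_i(u_i,v_i)+\frac{\lambda}{2N}\sum_{j=1}^N\|h(x_{ij};u_i)-h(x_{ij};u_0)\|^2\Big].\tag{1}$$

Client $i$ has a loss $f_i$, a feature extractor $u_i$ and a head $v_i$. The server's extractor $u_0$ never overwrites $u_i$, and the two are compared only on the client's inputs. The resulting algorithm, FedReCo, is shown in [COR] to approach stationarity. That guarantee does not say whether clients learn from one another, which raises our first question:

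*Q1: How small a test error can a client reach through a penalty on its own inputs?*

The answer depends on a choice that [COR] leaves unspecified, namely how the initial weights of different participants are related. This leads to a second question:

*Q2: For a given width and amount of shared initialization, can any better server, penalty or architecture improve on FedReCo?*

We answer both for a dense first layer, isotropic test inputs and an isotropic target. Our contributions are the following.

- We prove that every protocol in a class containing FedReCo has risk at least $1-\rho(I)-(3N+10)/d$. The target may be nonlinear, and the server may know it (Sec. 4).
- We prove that FedReCo, with its update rules unchanged, asymptotically attains this bound on linear tasks when $k\ll N\ll d$. The construction uses coupled orthogonal initializations, many clients and tuned hyperparameters (Sec. 5).
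- We evaluate $\rho$. For $m=o(d)$ it is asymptotic to $\frac md(1-e^{-2I/(md)})$. For $m\ge d$ and $I/d^2\to\iota$, it tends to $2\iota$ if $\iota\le1/8$, and to $(1-\frac12e^{1/2-4\iota})^2$ otherwise (Sec. 6).

## 2 Related Works

**Shared Representations and Distillation.** Collins et al. (2021) and Tripuraneni et al. (2021) give statistical guarantees when the representation's parameters are shared. Phuong & Lampert (2019) show that a distilled linear student learns the teacher's projection onto the span of its inputs. Afonin & Karimireddy (2022) identify failures of federated distillation in kernel regression.

**Rotation-Invariant Learning.** Gradient updates to a dense first layer stay in the span of the inputs. This fact and rotational symmetry underlie the lower bounds of Ng (2004), Warmuth & Vishwanathan (2005) and Warmuth et al. (2021). Wadia et al. (2021) use them to show that predictions depend on the inputs only through inner products. Our starting point is the same, and the case $I=0$ of our lower bound adapts these ideas to FedReCo.

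**Transfer through Shared Initialization.** Cloud et al. (2025) show that a student sharing its teacher's initialization can acquire behavior unrelated to the distillation data. Li et al. (2026) give a kernel account, and Madl (2026) predicts transfer from an alignment statistic. Tang et al. (2026) observe transfer between pretrained language models without a shared initialization, a setting outside our model.

These works are the closest to ours. There are three main differences: 1) we treat every dependence between initializations, from independent to identical; 2) our lower bound allows arbitrary later layers and arbitrarily long training; and 3) it is matched by a federated algorithm whose server must itself learn the representation.

## 3 Motivation and Problem Statement

### 3.1 What Training Never Reads

Fix one client, with inputs $X\in\mathbb R^{d\times N}$ and $1\le N<d$. Its model at time $t$ is $x\mapsto\Psi(W^tx;\omega^t)$. Here $W^t\in\mathbb R^{m\times d}$ is the first layer, $\omega^t$ contains all other parameters, and $\Psi$ is any measurable map. Write $W=W^0$.

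**Definition 1.** A protocol is *data-centric* for this client if the client reads its first layer only through $W^tX$ and changes it only by updates $W^{t+1}=c_tW^t+C_tX^\top$. The scalar $c_t$, the matrix $C_t$, the parameters $\omega^{t+1}$ and the client's messages may be arbitrary randomized functions of its data and of what it has read or received. The other participants are unrestricted.

FedReCo is data-centric. Both terms of (1) depend on the first layer through $W^tX$, so their gradients have the form $CX^\top$. The uploaded gradient in $u_0$ also depends on that layer only through $W^tX$. The private and variance-reduced versions in [COR] are covered for the same reason, as is any other differentiable penalty on the features of local inputs.

Training therefore never reveals how $W$ acts outside the span of $X$. When $N\ll d$, almost all of a test input lies there.

### 3.2 The Transfer Problem

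Let $f^*$ be the client's target, and let $\mathcal D$ consist of all targets and training data. Let $S$ consist of all initial parameters other than $W$, together with the protocol's randomness.

**Assumption 1** (Isotropic task). The test input $x$ is uniform on the sphere of radius $\sqrt d$ and independent of everything else. The law of $f^*$ is invariant under $O(d)$, with $\mathbb E_xf^*(x)=0$ almost surely and $\mathbb Ef^*(x)^2=1$. The inputs $X$ are independent of $f^*$.

**Assumption 2** (Initialization). The pair $(W,S)$ is independent of $\mathcal D$. For every $O\in O(d)$, $WO$ has the same law as $W$. The mutual information, in nats, satisfies $\mathsf I(W;S)\le I\in[0,\infty]$.

Gaussian and orthogonal initializations both qualify. Independent initializations have $I=0$, and identical ones are covered by $I=\infty$. We assume nothing further about the labels or the other clients' data.

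The risk of the client's final model $\hat f$ is $\mathcal R=\mathbb E(\hat f(x)-f^*(x))^2$. The zero predictor has risk one.

## 4 Lower Bound

An $r\times d$ *Haar frame* is a uniformly random matrix with orthonormal rows. For such a frame $Q$, define

$$g_{r,d}(I)=\sup_{Z:\ \mathsf I(Q;Z)\le I}\mathbb E\big\|\mathbb E[Q\mid Z]\big\|_F^2.\tag{2}$$

Thus $r-g_{r,d}$ is the distortion–rate function of $Q$ under squared error. For a first layer of width $m$, put

$$r=\min\{m,d\},\qquad \rho(I)=g_{r,d}(I)/d.$$

In particular, $\rho(0)=0$ and $\rho(\infty)=r/d$.

**Theorem 1** (Limit of data-centric protocols). *Under Assumptions 1 and 2, every data-centric protocol satisfies*

$$\mathcal R\ \ge\ 1-\rho(I)-\frac{3N+10}{d}.\tag{3}$$

*If $I=0$ and $f^*$ is linear, then $\mathcal R\ge1-N/d$.*

The proof is in Appendix A. With noiseless linear labels and $X$ of rank $N$, local minimum-norm least squares has risk exactly $1-N/d$. In that setting, independently initialized FedReCo cannot improve on training alone, however many clients take part.

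## 5 FedReCo Attains the Bound

### 5.1 Algorithm Description

Let $\Pi$ project onto a uniformly random $k$-dimensional subspace. Given $\Pi$, draw $\theta_1,\dots,\theta_M$ independently and uniformly from the unit sphere of that subspace. Each client receives $N$ independent inputs, uniform on the sphere of radius $\sqrt d$, with labels $\theta_i^\top x$. This model satisfies Assumption 1.

Use features $h(x;U)=Ux$ with $U\in\mathbb R^{r\times d}$, predictions $v^\top Ux$, and half the squared loss. If $m>d$, pad with zero rows, which remain zero. Write $\Sigma_i=X_iX_i^\top/N$. With full batches and one head step, a round of FedReCo (equations (6)–(8) of [COR]) is

$$\begin{aligned}
v_i&\leftarrow v_i+\eta_vU_i\Sigma_i(\theta_i-U_i^\top v_i),\\
U_i&\leftarrow U_i-\eta_u\big[v_i(U_i^\top v_i-\theta_i)^\top+\lambda(U_i-U_0)\big]\Sigma_i\qquad(K_u\text{ times}),\\
U_0&\leftarrow U_0+\frac{\eta_0\lambda}{M}\sum_i(U_i-U_0)\Sigma_i.
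\end{aligned}\tag{4}$$

Start from $v_i=0$, $U_0=0$ and $U_i=W_i$. The $W_i$ are Haar frames that are conditionally i.i.d. given a seed $Z$. The seed and the frames are independent of $\mathcal D$.

### 5.2 Risk Guarantee

**Theorem 2** (Matching upper bound). *Let $k+1\le N<d$. For every such initialization and every $\varepsilon>0$, there are finite $M,K_u,\lambda$, constant step sizes and a number of rounds $T$ for which client 1 has risk*

$$\mathcal R\le1-\Big(1-\frac{k+1}{N}\Big)\frac{\mathbb E\langle W_1,W_2\rangle_F}{d}+\frac Nd+\varepsilon.$$

*Consequently, for every $I$, some initialization satisfying Assumption 2 gives*

$$\mathcal R\le1-\Big(1-\frac{k+1}{N}\Big)\rho(I)+\frac{N+1}{d}.\tag{5}$$

The proof is in Appendix B. It uses a tuned stopping time and gives no quantitative bound on $M$ or $T$.

By (3) and (5), when $k\ll N\ll d$, the optimal risk in this model is $1-\rho(I)+o(1)$. The optimum is over all data-centric protocols, all later layers and all admissible initializations. The variance that FedReCo explains in the construction has a simple meaning: it is the normalized overlap between two clients' initial weights.

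## 6 The Explicit Trade-off

**Theorem 3** (Evaluation of $\rho$).

*(a) For all $1\le r\le d$,*

$$r\big(1-e^{-2I/(rd)}\big)\le g_{r,d}(I)\le\Big(1+\frac{r+1}{d}\Big)\,r\big(1-e^{-2I/(rd)}\big).$$

*(b) If $m\ge d$, $d\to\infty$ and $I/d^2\to\iota\in[0,\infty)$, then*

$$\rho(I)\longrightarrow\begin{cases}2\iota,&\iota\le1/8,\\ \big(1-\tfrac12e^{1/2-4\iota}\big)^2,&\iota\ge1/8.\end{cases}$$

The proof is in Appendix C. The change at $\iota=1/8$ comes from the Gross–Witten–Wadia transition in random matrix theory. Table 1 lists values of the formula.

Table 1: Limiting optimal risk in the linear model, for $m\ge d$ and $k\ll N\ll d$.

| $I/d^2$ | 0 | 1/16 | 1/8 | 1/4 | 1/2 | 1 |
|---|---|---|---|---|---|---|
| Risk | 1 | 0.875 | 0.750 | 0.515 | 0.211 | 0.030 |

Part (a) gives $\rho(I)\le5I/d^2$ at every width. When $N=o(d)$, explaining a constant fraction of the variance thus requires order $d^2$ nats of shared initialization. This holds even for a linear target, which has only $d$ parameters.

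## 7 Conclusions

For dense first layers and isotropic tasks with few local samples, width and shared initialization limit what representation consensus can transfer. Suitably initialized and tuned, FedReCo reaches this limit on linear tasks. Going further requires leaving the model, for example by downloading first-layer weights or training on inputs chosen by the server.

Our results do not cover coordinate-wise adaptive optimizers or convolutional first layers, and so make no claim about the experiments in [COR]. For $m/d\to\alpha\in(0,1)$, definition (2) characterizes the limit, but we have not found a closed form.

## A Proof of the Lower Bound

### A.1 Proof Outline of Theorem 1

Put $n=d-N$ and $s=\min\{m,n\}$. The first lemma reduces learning to describing a Haar frame on the unseen subspace. The second returns to dimension $d$.

**Lemma 1.** *Under the hypotheses of Theorem 1,*

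$$d(1-\mathcal R)\le N+g_{s,n}\big(I+\ln(2d+1)\big)+5.$$

*For linear targets, $d(1-\mathcal R)\le N+g_{s,n}(I)$.*

**Lemma 2.** *For all $I,J\ge0$, we have $g_{s,n}(I+J)\le g_{r,d}(I)+g_{r,d}(J)+2N$.*

Theorem 3(a), whose proof is independent of this appendix, gives $g_{r,d}(\ln(2d+1))\le5\ln(2d+1)/d\le5$ for $d\ge2$. The two lemmas then yield (3). The claim for linear targets follows from $g_{s,n}(0)=0$. ∎

### A.2 Proof of Lemma 1

**What the prediction depends on.** By induction on the protocol, $W^t=cW+CX^\top$, where $c$, $C$, $\omega^t$ and all messages are functions of $(\mathcal D,S,WX)$. Hence $\hat f(x)$ is a function of $(\mathcal D,S,WX,X^\top x,Wx)$.

Condition on $X$, and rotate coordinates so that its span lies in the first $N$ coordinates. Both assumptions are preserved. Split $W=[W_{(1)},W_{(2)}]$ accordingly. Choose $L\in\mathbb R^{m\times s}$ as a function of $W_{(2)}W_{(2)}^\top$, with $LL^\top=W_{(2)}W_{(2)}^\top$.

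Given $(W_{(1)},L)$, the matrix $W_{(2)}$ is uniform on its $O(n)$-orbit. We may therefore generate it as $LQ$, where $Q$ is an $s\times n$ Haar frame independent of $(W_{(1)},L)$, and then draw $S$ from its conditional law given $W$. For $\mathcal S=(S,W_{(1)},L)$, the chain rule gives

$$\mathsf I(Q;\mathcal S)=\mathsf I(Q;S\mid W_{(1)},L)\le\mathsf I(W;S)\le I.$$

Let $A=\operatorname{diag}(\mathrm{Id}_N,Q)$. Complete it to an orthogonal matrix $O=\binom AR$ by an independently drawn uniform orthonormal basis of $\ker A$. The vector $y=Ox$ is uniform on the sphere and independent of $(O,\mathcal S,\mathcal D)$. The prediction is a function of $(\mathcal D,\mathcal S,y)$.

**Two copies of the test input.** Let $O'$ be a conditionally independent copy of $O$ given $\mathcal S$, with parts $A',R',Q'$. Put

$$x'=O'^\top y,\qquad z=\langle x,x'\rangle/d.$$

Given $(\mathcal D,\mathcal S,y)$, the points $x,x'$ are i.i.d. The pair $(x,x')$ is also independent of $\mathcal D$. Since conditional expectation minimizes squared error,

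$$1-\mathcal R\le\mathbb E\big(\mathbb E[f^*(x)\mid\mathcal D,\mathcal S,y]\big)^2=\mathbb Ef^*(x)f^*(x')=\sum_{\ell\ge1}a_\ell\,\mathbb EG_\ell(z).\tag{6}$$

The last equality is the spherical harmonic expansion of an isotropic covariance. The weight $a_\ell\ge0$ is the expected squared norm of the degree-$\ell$ part of $f^*$, so $\sum_\ell a_\ell=1$. The Gegenbauer polynomial $G_\ell$ is normalized by $G_\ell(1)=1$.

Laplace's formula states that $G_\ell(z)=\mathbb E(z+\mathrm i\sqrt{1-z^2}\,\zeta)^\ell$, where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Therefore

$$G_1(z)=z,\qquad |G_\ell(z)|\le z^2+\frac1{d-1}\le z^2+\frac2d\quad(\ell\ge2).\tag{7}$$

**The first two moments.** Given $A,A'$, the variable $\langle R,R'\rangle_F$ has mean zero and second moment at most one. This follows from $\mathbb E(\operatorname{tr}HB)^2=\|B\|_F^2/p$ for Haar $H\in O(p)$, applied to a contraction $B$. Since $z=y^\top OO'^\top y/d$,

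$$d\,\mathbb Ez=\mathbb E\langle A,A'\rangle_F=N+\mathbb E\|\mathbb E[Q\mid\mathcal S]\|_F^2\le N+g_{s,n}(I).\tag{8}$$

This proves the claim for linear targets.

For symmetric $B$, we have $\mathbb E(y^\top By)^2=\frac d{d+2}\big((\operatorname{tr}B)^2+2\|B\|_F^2\big)$. Applying this to the symmetric part of $OO'^\top$ gives

$$d^2\,\mathbb Ez^2\le\mathbb E\langle A,A'\rangle_F^2+1+2d.\tag{9}$$

To bound the right side, we reveal slightly more information. Let $J$ be the nearest integer to $\langle A,A'\rangle_F\in[-d,d]$, and put $\mathcal S^+=(\mathcal S,Q',J)$. Since $Q'$ is independent of $Q$ given $\mathcal S$,

$$\mathsf I(Q;\mathcal S^+)\le I^+:=I+\ln(2d+1).$$

Given $\mathcal S^+$, the overlap $\langle A,A'\rangle_F$ lies in an interval of length one, so its conditional variance is at most $1/4$. By Cauchy–Schwarz and $\|A'\|_F^2\le d$,

$$\mathbb E\langle A,A'\rangle_F^2\le\mathbb E\big\langle\mathbb E[A\mid\mathcal S^+],A'\big\rangle_F^2+\tfrac14\le d\big(N+g_{s,n}(I^+)\big)+\tfrac14.$$

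With (9), this gives $d\,\mathbb Ez^2\le N+g_{s,n}(I^+)+3$. Substituting this bound and (8) into (6) and (7) proves the lemma. ∎

### A.3 Proof of Lemma 2

The last $n$ columns of an $s\times d$ Haar frame have a polar decomposition $HQ$. Here $Q$ is an $s\times n$ Haar frame independent of $H$, and $0\preceq H\preceq\mathrm{Id}$. By symmetry, $\mathbb EH=c\,\mathrm{Id}$, with $c\ge\mathbb E\operatorname{tr}(H^2)/s=n/d$.

Any randomized description $Z$ of $Q$ is also a description of the larger frame with the same mutual information. It satisfies $\mathbb E[HQ\mid Z]=c\,\mathbb E[Q\mid Z]$. Adding rows cannot decrease $g$, and $g_{s,n}\le d$. Hence

$$g_{r,d}\ge g_{s,d}\ge(1-N/d)^2g_{s,n}\ge g_{s,n}-2N.$$

Choosing randomly between two descriptions, and revealing the choice, shows that $g_{r,d}$ is concave. It vanishes at zero, so it is subadditive. ∎

## B Proof of Theorem 2

We take five successive limits. At each one, the final predictor converges almost surely and remains bounded by a deterministic constant, so its risk converges. Finite parameters are then chosen in the reverse order. The mechanism is the spectral behavior of gradient descent near a small initialization, as in Stöger & Soltanolkotabi (2021).

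Let $P_i$ project onto the span of $X_i$. Put $\hat\theta_i=\Sigma_i\theta_i$ and $\bar W=\mathbb E[W_1\mid Z]$. Note that $\|\Sigma_i\|\le d$.

**Step 1: $K_u\to\infty$.** The inner loop of (4) preserves $U_iP_i^\perp=W_iP_i^\perp$ and has the fixed point

$$U_i^*=W_iP_i^\perp+\Big[U_0+\frac{v_i(\theta_i-U_0^\top v_i)^\top}{\lambda+\|v_i\|^2}\Big]P_i.$$

The error $E=U_i-U_i^*$ satisfies $E=EP_i$ and evolves by

$$E\leftarrow E-\eta_u(v_iv_i^\top+\lambda\,\mathrm{Id})E\Sigma_i.$$

If $0<\eta_ud(\lambda+\|v_i\|^2)\le1$, this map is nonexpansive and drives $E$ to zero. Induction over the $T$ rounds then bounds all iterates by a constant independent of $\eta_u$ and $K_u$. Fix $\eta_u$ small enough for that constant. As $K_u\to\infty$, every inner loop returns $U_i^*$.

**Step 2: $\lambda\to\infty$.** The recursion converges uniformly to

$$U_i^{t+1}=W_iP_i^\perp+U_0^tP_i,\qquad U_0^{t+1}=U_0^t+\frac{\eta_0}M\sum_iv_i^{t+1}\big(\theta_i-U_0^{t\top}v_i^{t+1}\big)^\top\Sigma_i,$$

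with the head update unchanged. The first head step gives $v_i^1=\eta_vW_i\hat\theta_i$.

**Step 3: $\eta_0\to0$.** Fix $\tau>0$. Set $\eta_0=a^2\eta_v$, $U_0=aV$ and $T=\lceil\tau/(a\eta_v)\rceil$. For $t\ge1$, uniformly on bounded sets,

$$v_i^{t+1}=v_i^t+a\eta_v\big[V^{t-1}\hat\theta_i+O(a)\big],\qquad V^{t+1}=V^t+a\eta_v\Big[\frac1M\sum_iv_i^{t+1}\hat\theta_i^\top+O(a)\Big].$$

The shifted time indices change each bracket by $O(a)$. As $a\to0$, Grönwall's inequality gives uniform convergence on $[0,\tau]$ to the solution of

$$\dot v_i=V\hat\theta_i,\qquad\dot V=\frac1M\sum_iv_i\hat\theta_i^\top,\qquad v_i(0)=\eta_vW_i\hat\theta_i,\qquad V(0)=0.$$

Define $C_M=\frac1M\sum_i\hat\theta_i\hat\theta_i^\top$ and $D_M=\frac1M\sum_iW_i\hat\theta_i\hat\theta_i^\top$. Then $\ddot V=VC_M$ and $\dot V(0)=\eta_vD_M$. With the entire function $\varphi(c)=(\cosh(\tau\sqrt c)-1)/c$, we obtain

$$v_1(\tau)=\eta_vW_1\hat\theta_1+\eta_vD_M\varphi(C_M)\hat\theta_1.$$

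Since $U_0=aV\to0$, the client's coefficient vector $U_1^\top v_1$ tends to $P_1^\perp W_1^\top v_1(\tau)$.

**Step 4: $M\to\infty$.** Conditionally on $(\Pi,Z)$, the law of large numbers gives $C_M\to C:=\mathbb E[\hat\theta_1\hat\theta_1^\top\mid\Pi]$ and $D_M\to\bar WC$. Fourth moments on the sphere give

$$\mathbb E[\hat\theta_1\hat\theta_1^\top\mid\theta_1]=\Big(1-\frac1N\Big)\theta_1\theta_1^\top+\frac{d}{N(d+2)}\big(\mathrm{Id}+2\theta_1\theta_1^\top\big).\tag{10}$$

Thus $C=c_1\Pi+c_0\Pi^\perp$ with deterministic $c_1>c_0>0$. The head tends to

$$\eta_vW_1\hat\theta_1+\eta_v\bar W\big(\cosh(\tau\sqrt C)-\mathrm{Id}\big)\hat\theta_1.$$

**Step 5: $\tau\to\infty$.** Take $\eta_v=1/\cosh(\tau\sqrt{c_1})$. The head then tends to $\bar Wu$, where $u=\Pi\hat\theta_1$.

Using $W_1W_1^\top=\mathrm{Id}$, the limiting risk is

$$\begin{aligned}
\mathbb E\|\theta_1-P_1^\perp W_1^\top\bar Wu\|^2&\le\mathbb E\|P_1\theta_1\|^2+\mathbb E\|\theta_1-W_1^\top\bar Wu\|^2\\
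&=\frac Nd+1-\mathbb E\|\bar W\theta_1\|^2+\mathbb E\|\bar W(u-\theta_1)\|^2.
\end{aligned}$$

Both $\theta_1$ and $u-\theta_1$ have rotation-invariant laws and are independent of $\bar W$. By (10), $\mathbb E\|u-\theta_1\|^2\le(k+1)/N$. The last two terms therefore sum to at most $-(1-\frac{k+1}N)\,\mathbb E\|\bar W\|_F^2/d$. Since $\mathbb E\|\bar W\|_F^2=\mathbb E\langle W_1,W_2\rangle_F$, the first claim follows.

For (5), choose $(Q,Z)$ within $1/2$ of the supremum in (2), draw the $W_i$ from the law of $Q$ given $Z$, and take $\varepsilon=1/(2d)$. Data processing gives $\mathsf I(W_1;W_2,\dots,W_M)\le\mathsf I(W_1;Z)\le I$. ∎

## C Proof of the Explicit Trade-off

### C.1 Proof of Theorem 3(a)

For the lower bound, let $Z$ be $Q$ plus independent Gaussian noise of variance $1/(d\gamma)$ per entry. Then $\mathsf I(Q;Z)\le\frac{rd}2\ln(1+\gamma)$, and linear estimation explains variance $r\gamma/(1+\gamma)$. Choose $1+\gamma=e^{2I/(rd)}$.

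For the upper bound, write an $r\times d$ matrix with independent $N(0,1/d)$ entries as $G=HQ$, taking $H=(GG^\top)^{1/2}$ independent of $(Q,Z)$. Then $\mathsf I(G;Z)\le I$ and $\mathbb E[G\mid Z]=c\,\mathbb E[Q\mid Z]$, where $c=\mathbb E\operatorname{tr}H/r$. Shannon's Gaussian distortion–rate bound gives

$$c^2\,\mathbb E\|\mathbb E[Q\mid Z]\|_F^2\le r\big(1-e^{-2I/(rd)}\big).$$

We have $\mathbb E\operatorname{tr}(H^2)/r=1$ and $\mathbb E\operatorname{tr}(H^4)/r=1+(r+1)/d$. Hölder's inequality gives $c^{-2}\le1+(r+1)/d$. ∎

### C.2 Proof Outline of Theorem 3(b)

Now $Q$ is Haar on $O(d)$. For $\beta\ge0$, put $\psi_d(\beta)=d^{-2}\ln\mathbb Ee^{d\beta\operatorname{tr}Q}$.

**Lemma 3.** *For every $B\in\mathbb R^{d\times d}$,*

$$\mathbb Ee^{\langle B,Q\rangle_F}\le\mathbb Ee^{(\|B\|_F/\sqrt d)\operatorname{tr}Q}.$$

**Lemma 4.** *Uniformly on compact sets, $\psi_d\to\psi$, where $\psi(\beta)=\beta^2/2$ for $\beta\le\frac12$ and $\psi(\beta)=\beta-\frac14\ln(2\beta)-\frac38$ for $\beta\ge\frac12$.*

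For $0\le q<1$, define

$$\Lambda(q^2)=\sup_{\beta\ge0}\{\beta q-\psi(\beta)\}=\begin{cases}q^2/2,&q\le\frac12,\\ \frac18-\frac14\ln(2-2q),&q\ge\frac12.\end{cases}$$

The derivative $\Lambda'(q^2)$ is $1/2$ on the first piece and $1/(8q(1-q))$ on the second. Thus $\Lambda$ is convex and strictly increasing. The limit claimed in the theorem is $\Lambda^{-1}(\iota)$.

For the upper bound on $\rho$, fix any admissible $Z$. Put $\bar Q=\mathbb E[Q\mid Z]$ and $q=\|\bar Q\|_F/\sqrt d\le1$. The Donsker–Varadhan inequality and Lemma 3, with $B=d\beta\bar Q/q$, give

$$d^{-2}\,\mathrm{KL}\big(\mathrm{Law}(Q\mid Z)\,\|\,\mathrm{Haar}\big)\ge\beta q-\psi_d(\beta).$$

This is also true when $q=0$. Fix $q_0<1$ and use the maximizing $\beta$ for $\min\{q,q_0\}$, which lies in a fixed compact set. Averaging over $Z$ and applying Jensen's inequality yields

$$\iota+o(1)\ge\mathbb E\Lambda(\min\{q^2,q_0^2\})\ge\Lambda(q_0^2\,\mathbb Eq^2),$$

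uniformly in $Z$. Letting $q_0\to1$ gives $\limsup\rho(I)\le\Lambda^{-1}(\iota)$.

For the reverse bound, let $Q=RZ$. Here $Z$ is Haar, and $R$ is independent of it with density proportional to $e^{d\beta\operatorname{tr}R}$. Then $Q$ is Haar, and

$$\mathsf I(Q;Z)=d^2\big(\beta\psi_d'(\beta)-\psi_d(\beta)\big),\qquad\frac{\|\mathbb E[Q\mid Z]\|_F^2}d=\frac{\|\mathbb ER\|_F^2}d\ge\psi_d'(\beta)^2.$$

Each $\psi_d$ is convex and $\psi$ is differentiable, so $\psi_d'\to\psi'$. Hence $\mathsf I(Q;Z)/d^2\to\Lambda(\psi'(\beta)^2)$. For $\iota>0$, choose $\beta$ so that this limit approaches $\iota$ from below. For $\iota=0$ the reverse bound is trivial. ∎

### C.3 Proof of Lemma 3

For $1\le p\le d$, let

$$F^{(p)}(\xi)=\mathbb E\exp\Big(2\sum_{a\le p}\sqrt{\xi_a}\,Q_{aa}\Big).$$

This is the symmetric entire function ${}_0F_1(d/2;\operatorname{diag}\xi)$. Writing $F=F^{(p)}$, it satisfies, for each $a$,

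$$\xi_a\partial_a^2F+\frac{d-p+1}2\,\partial_aF+\frac12\sum_{b\ne a}\frac{\xi_a\partial_aF-\xi_b\partial_bF}{\xi_a-\xi_b}=F\tag{11}$$

(Muirhead, 1982, Secs. 7.4–7.5). Following James (1955), write $F$ as a formal power series $\Phi(e_1,\dots,e_p)$ in the elementary symmetric polynomials of $\xi$. We show by induction on $p$ that its coefficients are nonnegative. For $p=1$, they are positive multiples of even moments.

Let $p\ge2$. Write $e_\mu^{a}$ for the polynomial $e_\mu$ with $\xi_a$ omitted, and use subscripts on $\Phi$ for partial derivatives. Each $e_\mu$ is multilinear, so (11) becomes

$$\sum_{\mu,\nu}\xi_ae^a_{\mu-1}e^a_{\nu-1}\Phi_{\mu\nu}+\sum_\mu\frac{d-\mu+1}2\,e^a_{\mu-1}\Phi_\mu=\Phi.\tag{12}$$

Here we used $\sum_{b\ne a}(\xi_ae^a_{\mu-1}-\xi_be^b_{\mu-1})/(\xi_a-\xi_b)=(p-\mu)e^a_{\mu-1}$.

Put $w_a=\prod_{b\ne a}(\xi_b-\xi_a)^{-1}$ and $E(y)=\prod_b(1+y\xi_b)$. Partial fractions give $\sum_aw_a/(1+y\xi_a)=y^{p-1}/E(y)$. It follows that $\sum_aw_ae^a_{\mu-1}=\mathbf 1\{\mu=p\}$, and in particular that $\sum_aw_a=0$. It also follows that

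$$E(y)E(z)\sum_a\frac{w_a\xi_a}{(1+y\xi_a)(1+z\xi_a)}=\frac{z^{p-1}E(y)-y^{p-1}E(z)}{y-z}.$$

Comparing coefficients of $y^{\mu-1}z^{\nu-1}$, with $e_0=1$ and $e_j=0$ for $j<0$, gives

$$\sum_aw_a\xi_ae^a_{\mu-1}e^a_{\nu-1}=\begin{cases}e_p,&\mu=\nu=p,\\-e_{\mu+\nu-p},&\mu,\nu<p,\\0,&\text{otherwise.}\end{cases}$$

Multiply (12) by $w_a$, sum over $a$, and expand $\Phi=\sum_je_p^j\,\Phi^{[j]}(e_1,\dots,e_{p-1})$. The result is

$$(j+1)\Big(j+\frac{d-p+1}2\Big)\Phi^{[j+1]}=\sum_{\mu,\nu<p}e_{\mu+\nu-p}\,\Phi^{[j]}_{\mu\nu}.$$

Setting $\xi_p=0$ shows that $\Phi^{[0]}$ is the series for $F^{(p-1)}$. The recurrence preserves nonnegative coefficients, which completes the induction.

By the singular value decomposition, $\mathbb Ee^{\langle B,Q\rangle_F}=F^{(d)}(\xi)$ with $\xi_a=\sigma_a(B)^2/4$. By Maclaurin's inequality, replacing every $\xi_a$ by their mean does not decrease any $e_\mu$. It therefore does not decrease any homogeneous part of $F^{(d)}$, and the lemma follows. ∎

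### C.4 Proof of Lemma 4

We use two published results. The Gross–Witten–Wadia formula, proved in Johansson (1998), states that for $\gamma\ge0$,

$$n^{-2}\ln\mathbb E_{U(n)}e^{\frac{\gamma n}2\operatorname{tr}(U+U^*)}\longrightarrow\begin{cases}\gamma^2/4,&\gamma\le1,\\ \gamma-\frac12\ln\gamma-\frac34,&\gamma\ge1.\end{cases}$$

The factorization in Baik & Rains (2001, Sec. 2) gives

$$\mathbb E_{U(d-1)}e^{b\operatorname{tr}(U+U^*)}=\mathbb E_{O^+(d)}e^{b\operatorname{tr}Q}\cdot\mathbb E_{O^-(d)}e^{b\operatorname{tr}Q},$$

where $O^\pm(d)$ are the components with determinant $\pm1$.

Negating one row exchanges the components and changes the trace by at most two. With $b=d\beta$, the logarithm of each factor is therefore $d^2\psi_d(\beta)+O(d)$. All the normalized logarithmic moment functions here are 1-Lipschitz, so their pointwise convergence is uniform on compact sets. Hence $\psi_d(\beta)$ tends to half the unitary limit at $\gamma=2\beta$, which is $\psi(\beta)$. ∎
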